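# STOCHASTIC PROGRAMS WITH RECOURSE IN SEVERAL STAGES: ON THE LOWER SEMICONTINUITY OF THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Walkup and Wets showed that the objective of a two-stage stochastic linear program is convex [14] and, if it nowhere equals $-\infty$, lower semicontinuous [15], whatever the distribution of the data. With three stages this is false. The present paper extends their theorem to any number of stages under two conditions. The first concerns the constraint matrix and is vacuous for two stages. The second concerns the costs and is vacuous for two or three stages. Neither can be dropped.

Let $N\ge 2$. The decision $x_t\in\mathbb R^{n_t}$ is taken after observing $\xi^t=(\xi_2,\dots,\xi_t)$, and the random vector $\xi_t$ has the Borel conditional law $\mu_t(d\xi_t\mid\xi^{t-1})$. Write $z_t=(x_1,\dots,x_t)$ and $z=z_N$, and put $\xi^t=\xi$ for $t\ge N$. The data $A,p,q$ are Borel functions of $\xi$, and $X(\xi)=\{z\mid A(\xi)z\ge p(\xi)\}$. Let $V_N(z,\xi)$ equal $q(\xi)\cdot z$ on $X(\xi)$ and $+\infty$ elsewhere, and for $t=N,\dots,2$ let

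$$Q_t(z_{t-1},\xi^t)=\inf_{x_t}V_t(z_t,\xi^t),\qquad V_{t-1}(z_{t-1},\xi^{t-1})=\int Q_t(z_{t-1},\xi^t)\,\mu_t(d\xi_t\mid\xi^{t-1}).\tag{1}$$

The *objective* of the equivalent deterministic program is $V_1(x_1)$. As in [15], $(+\infty)+(-\infty)=+\infty$, and an integral is $+\infty$ unless the positive part of the integrand is integrable. Both operations in (1) preserve lower semianalyticity [2, Propositions 7.47 and 7.48], so all the integrands are universally measurable.

We call $A$ *nearly fixed at* $\xi^t$ if there are a set $B$ of coordinates of $z$ containing those of $z_{t-1}$, a finite set $\Gamma$ of vectors vanishing on $B$, and constants $M,r_1,r_2,\dots$, such that, almost surely given $\xi^t$:

(i) every row of $A$ is a scalar multiple of some $a+b$, where $a\in\Gamma$, $b$ vanishes off $B$, and $\|b\|_1\le M$;

(ii) for each $k$, any two points $z,z'\in X(\xi)$ with $|z_{t-1}|,|z'_{t-1}|\le k$ differ by at most $r_k$ in each coordinate of $B$.

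The sets and constants may depend on $\xi^t$ in any way. For example, $A$ is nearly fixed at $\xi^2$ if, given $\xi^2$, it is bounded and each column either takes finitely many values, or belongs to $x_1$, or belongs to a variable with deterministic upper and lower bounds. Columns of the last two kinds may be continuously distributed.

The lemma of [15] carries lower semicontinuity through an integral. We need to carry it through an integral followed by an infimum that may not be attained.

LEMMA. *Let $f(x,y,\xi)$ be extended real valued and measurable in $\xi$ with respect to a probability measure $\mu$. Suppose that for almost every $\xi$ it is a quasi-closed convex function on $\mathbb R^n\times\mathbb R^l$ and has the exchange property, with directions and margin independent of $\xi$. If*

$$\varphi(x)=\inf_y\int f(x,y,\xi)\,d\mu$$

*nowhere equals $-\infty$, then $\varphi$ is convex and lower semicontinuous.*

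The terms used here are defined in § 2, where the lemma is proved. The main result is derived from it in § 3.

THEOREM 1. *Suppose that $A$ is nearly fixed at almost every $\xi^2$. Suppose also that either $E[\,|q|\mid\xi^3]<\infty$ almost surely, or $V_N(z,\xi)\ge-m(\xi)$ for a Borel function $m\ge0$ with $E[m\mid\xi^3]<\infty$ almost surely. Then $V_1$ is convex, and if it nowhere equals $-\infty$ it is lower semicontinuous.*

For $N\le3$ the hypothesis on the costs always holds. For $N=2$ so does the hypothesis on $A$, with $B$ the coordinates of $x_1$, and Theorem 1 becomes the theorem of [15]. No moments of $p$ are required, nor independence of the stages, relatively complete recourse, or existence of optimal recourse decisions.

The closest earlier results treat (1) for general integrands. Rockafellar and Wets [12] and Evstigneev [3] assume a lower bound and compact decision sets. Pennanen and Perkkiö [7] replace compactness by the requirement that the adapted directions of recession form a linear space. The lower bound is relaxed in [9] and [8, Theorem 22] to an integrable affine minorant of martingale type, but the linearity requirement remains. These papers also obtain optimal policies, and [7], [9] treat infinite-dimensional perturbations; we consider neither. Their hypotheses force attainment, and so exclude a second-stage problem as simple as $\inf_yE(p-y)^+$ with $p$ exponentially distributed. Theorem 1 has no recession condition. The stronger Theorem 1′ allows either our hypotheses or a linearity condition at each stage and history, and under the latter it needs no minorant. For linear programs, Olsen [6] derived a Lipschitz property of the objective from polyhedrality of the feasible regions. Our induced feasible regions need be neither polyhedral nor closed, and the objective may be discontinuous on its domain [15, § 4].

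In § 4 we show that (i) is exact as a condition on the set of possible rows: every set of rows that violates it gives rise to a three-stage counterexample. Two further examples concern (ii) and the hypothesis on the costs.

**2. Proof of the lemma.** Functions take values in $[-\infty,+\infty]$. A function $f$ is convex if its epigraph is convex, and $\operatorname{dom}f=\{f<+\infty\}$. The intermediate functions in (1) may take the value $-\infty$ even when $V_1$ does not, so we use the following substitute for lower semicontinuity.

DEFINITION 1. A convex function on $\mathbb R^n$ is *quasi-closed* if its restriction to each compact line segment on which it is greater than $-\infty$ is lower semicontinuous.

This property is retained if the function is reset to $+\infty$ outside a closed convex set.

PROPOSITION 1. *If a quasi-closed convex function $f$ is greater than $-\infty$ on a convex set $K$, then its restriction to $K$ is lower semicontinuous.*

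*Proof.* Let $h=f$ on $K$ and $h=+\infty$ elsewhere. We may suppose $h$ proper. Take $\bar z$ in the relative interior of $\operatorname{dom}h$. For $z\in K$, [10, Theorem 7.5] and Definition 1 give

$$(\operatorname{cl}h)(z)=\lim_{\lambda\downarrow0}h((1-\lambda)z+\lambda\bar z)\ge h(z).\qquad\square$$

The next proposition is the lemma of [15] in a form that can be iterated. Its proof rests on the extrapolation device of that paper.

PROPOSITION 2. *If $f(z,\xi)$ is measurable in $\xi$, and convex and quasi-closed in $z$ for almost every $\xi$, then $\int f(z,\xi)\,d\mu$ is convex and quasi-closed.*

*Proof.* Convexity is [15, Proposition 3]. Let $h(\lambda)=\int h(\lambda,\xi)\,d\mu$ be the restriction of the integral to a segment on which it exceeds $-\infty$. Lower semicontinuity can fail only at an endpoint of the interval $\operatorname{dom}h$, and only if that interval is nondegenerate. After a change of parameter, we may therefore assume that $h$ is finite on $(0,1]$ and must show that $h(0)\le\lim_{\lambda\downarrow0}h(\lambda)$.

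The functions $h(\frac13,\cdot)$, $h(\frac12,\cdot)$, $h(1,\cdot)$ are integrable, hence finite for almost every $\xi$. For such $\xi$ we have $h(\cdot,\xi)>-\infty$ on $[0,1]$, since otherwise convexity would give $h(\frac12,\xi)=-\infty$. Thus $h(\cdot,\xi)$ is lower semicontinuous on $[0,1]$. For $0\le\lambda\le\frac12$, convexity also gives

$$h(\lambda,\xi)\ge2(1-\lambda)h(\tfrac12,\xi)-(1-2\lambda)h(1,\xi)\ge-2|h(\tfrac12,\xi)|-|h(1,\xi)|.$$

Fatou's lemma completes the proof. $\square$

For $r\ge0$ and real $d$, put

$$I_r(d)=[\min(0,d+r),\ \max(0,d-r)].$$

This is the set of numbers that lie between $0$ and $d'$ for every $d'$ with $|d'-d|\le r$. In particular, $I_r(d)=\{0\}$ when $|d|\le r$.

DEFINITION 2. Let $D\subset\mathbb R^n$ be finite and $r\ge0$. A vector $u$ is *admissible* for $(z,z')$ if $a\cdot u\in I_r(a\cdot(z'-z))$ for every $a\in D$. A function $f$ has the *exchange property* with *directions* $D$ and *margin* $r$ if

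$$f(z+u)+f(z'-u)\le f(z)+f(z')\tag{2}$$

whenever $z,z'\in\operatorname{dom}f$ and $u$ is admissible for $(z,z')$. We then write $f\in\mathcal E(D,r,\infty)$. For $0\le C<\infty$, we write $f\in\mathcal E(D,r,C)$ if in addition, for the same $z,z',u$,

$$f(z+u)\le f(z)+C|u|.\tag{3}$$

Membership persists when $D$, $r$ or $C$ is enlarged. Note that if $u$ is admissible for $(z,z')$, then $-u$ is admissible for $(z',z)$.

For $r=0$, inequality (2) is a continuous form of the cone superadditivity of Kobayashi, Murota and Weismantel [4]. Related structure is known to give continuity of M-convex and L-convex functions [5], and absence of duality gaps without attainment in deterministic monotropic programming and its extensions [11], [13], [1]. The positive margin is what will allow the constraints to have infinitely many normal directions.

In the next two propositions $f$ is defined on $\mathbb R^n\times\mathbb R$ and $g(x)=\inf_yf(x,y)$. By rescaling the directions and enlarging $D$ and $r$, in a way that depends only on $D$ and $r$, we may assume that $D$ consists of vectors of the form $(a,0)$ together with a nonempty family $(a_i,1)$.

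PROPOSITION 3. *There are $D'$, $r'$ and $\kappa\ge1$, depending only on $D$ and $r$, such that $f\in\mathcal E(D,r,C)$ implies $g\in\mathcal E(D',r',\kappa C)$.*

*Proof.* As in Fourier–Motzkin elimination, let $D'$ consist of the vectors $a$ with $(a,0)\in D$ and all differences $a_i-a_j$. Put $r'=2r$ and $\kappa=1+\max_i|a_i|$.

Let $x,x'\in\operatorname{dom}g$, and let $u$ be admissible for $(x,x')$ with respect to $D',r'$. Take any $y,y'$ with $(x,y),(x',y')\in\operatorname{dom}f$, and set

$$d_i=a_i\cdot(x'-x)+y'-y,\qquad J_i=I_r(d_i)-a_i\cdot u.$$

The interval $I_r(d_i)$ has endpoints $0$ and $\sigma_i$, where $|\sigma_i-d_i|\le r$. Thus $\sigma_i-\sigma_j$ is within $2r$ of $d_i-d_j$. Since $(a_i-a_j)\cdot u\in I_{2r}(d_i-d_j)$, there is $\lambda\in[0,1]$ with $(a_i-a_j)\cdot u=\lambda(\sigma_i-\sigma_j)$. Hence

$$\lambda\sigma_i-a_i\cdot u=\lambda\sigma_j-a_j\cdot u\in J_i\cap J_j.$$

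Each $J_i$ contains $-a_i\cdot u$, so it also meets $[-(\kappa-1)|u|,(\kappa-1)|u|]$. Finitely many intervals that meet pairwise have a common point. So there is $v\in\bigcap_iJ_i$ with $|v|\le(\kappa-1)|u|$.

The vector $(u,v)$ is admissible for $((x,y),(x',y'))$. By (2),

$$g(x+u)+g(x'-u)\le f(x,y)+f(x',y').$$

If $C<\infty$, then (3) gives $g(x+u)\le f(x,y)+\kappa C|u|$. Now take infima over $y$ and $y'$. $\square$

PROPOSITION 4. *If $f$ is convex and quasi-closed and has the exchange property, then $g$ is convex and quasi-closed.*

*Proof.* The strict epigraph of $g$ is a projection of that of $f$, so $g$ is convex. Let $S$ be a compact segment on which $g>-\infty$ and $g\not\equiv+\infty$. By Proposition 1, $f$ is lower semicontinuous on $S\times\mathbb R$. Fix $\bar x\in S\cap\operatorname{dom}g$ and $\varepsilon>0$, choose $\bar y$ with $f(\bar x,\bar y)\le g(\bar x)+\varepsilon$, and put

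$$\rho=r+\max_i\max_{x\in S}|a_i\cdot(x-\bar x)|,\qquad g_\varepsilon(x)=\min_{|y-\bar y|\le\rho}f(x,y)\quad(x\in S).$$

The minimum is over a fixed compact interval, so $g_\varepsilon$ is lower semicontinuous on $S$.

Suppose $x\in S$, $(x,y)\in\operatorname{dom}f$, and $v=y-\bar y-\rho>0$. Then $a_i\cdot(x-\bar x)+y-\bar y\ge v+r$ for every $i$, so $(0,v)$ is admissible for $((\bar x,\bar y),(x,y))$. By (2),

$$f(\bar x,\bar y+v)+f(x,\bar y+\rho)\le g(\bar x)+\varepsilon+f(x,y).$$

The first term is at least the finite number $g(\bar x)$, and therefore $f(x,\bar y+\rho)\le f(x,y)+\varepsilon$. The case $y<\bar y-\rho$ is symmetric. It follows that $g\le g_\varepsilon\le g+\varepsilon$ on $S$. Since $\varepsilon$ is arbitrary, $g$ is lower semicontinuous on $S$. $\square$

The extended integral is not always additive, so (2) cannot be integrated without some precaution.

PROPOSITION 5. *Let $f(z,\xi)$ be measurable in $\xi$, with $f(\cdot,\xi)\in\mathcal E(D,r,C(\xi))$ for almost every $\xi$, and let $G=\int f(\cdot,\xi)\,d\mu$. If $C$ is integrable, then $G\in\mathcal E(D,r,\int C\,d\mu)$. If instead $f(\cdot,\xi)\ge-m(\xi)$ with $m$ integrable, then $G\in\mathcal E(D,r,\infty)$.*

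*Proof.* Let $z,z'\in\operatorname{dom}G$ and let $u$ be admissible for $(z,z')$. Then $z,z'\in\operatorname{dom}f(\cdot,\xi)$ almost surely, so (2) holds almost surely. In the first case, apply (3) to $(z,z',u)$ and to $(z',z,-u)$. This shows that all four terms of (2) have integrable positive parts. In the second case all four have integrable negative parts. The integral is additive on each of these two classes, so (2) may be integrated. In the first case (3) may be integrated as well. $\square$

*Proof of the lemma.* Let $D,r$ be the common directions and margin. Write $z=(x,y)$ and $G(z)=\int f(z,\xi)\,d\mu$. By Proposition 2, $G$ is convex and quasi-closed. It exceeds $-\infty$ everywhere because $\varphi$ does, and we may assume $\operatorname{dom}G\neq\emptyset$.

Let $H$ be the affine hull of $\operatorname{dom}G$, and let $\bar z$ be a relative interior point of $\operatorname{dom}G$. For each $z\in H$ there are $\hat z\in\operatorname{dom}G$ and $\lambda\in(0,1)$ with $\bar z=\lambda z+(1-\lambda)\hat z$. Both $f(\bar z,\cdot)$ and $f(\hat z,\cdot)$ are integrable, and almost surely

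$$\lambda f(z,\xi)\ge f(\bar z,\xi)-(1-\lambda)f(\hat z,\xi).$$

So $f(z,\cdot)$ has an integrable negative part for every $z\in H$.

Form $D^*$ by adding to $D$ a basis of the vectors normal to $H$. Let $z,z'\in\operatorname{dom}G$, and let $u$ be admissible for $(z,z')$ with respect to $D^*,r$. Each added vector $a$ satisfies $a\cdot u\in I_r(0)=\{0\}$, so $z+u$ and $z'-u$ lie in $H$. All four terms of (2) for $f(\cdot,\xi)$ thus have integrable negative parts, and integration gives $G\in\mathcal E(D^*,r,\infty)$.

Now eliminate the coordinates of $y$ one at a time. Propositions 3 and 4 show that $\varphi$ is convex and quasi-closed, and Proposition 1 shows that it is lower semicontinuous. $\square$

**3. Proof of Theorem 1.** We prove a more general statement, in which the hypothesis may change with the stage and the history, and the value $-\infty$ is permitted.

THEOREM 1′. *Suppose that for each $t=2,\dots,N$ and almost every $\xi^t$ at least one of the following holds.*

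(a) *For all $z_{t-1}$ and real $\alpha$, the set $\{x_t\mid V_t(z_{t-1},x_t,\xi^t)\le\alpha\}$ is empty or is the sum of a linear subspace and a bounded set.*

(b) *The matrix $A$ is nearly fixed at $\xi^t$. Moreover, either $E[\,|q|\mid\xi^{t+1}]<\infty$ almost surely given $\xi^t$, or $V_N\ge-m(\xi)$ for a Borel $m\ge0$ with $E[m\mid\xi^{t+1}]<\infty$ almost surely given $\xi^t$.*

*Then $V_1$ is convex, and its restriction to any convex set on which it exceeds $-\infty$ is lower semicontinuous. The same is true almost surely of each $Q_t(\cdot,\xi^t)$ and $V_t(\cdot,\xi^t)$.*

*Proof.* All the functions in (1) are convex in the decisions. By Proposition 1 it is enough to show that they are almost surely quasi-closed. We use backward induction. The function $V_N(\cdot,\xi)$ has a closed epigraph, and Proposition 2 leads from $Q_t$ to $V_{t-1}$. It remains to treat $Q_t$, assuming the assertion for $V_t$ and, if $t<N$, for $Q_{t+1}$.

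Fix $\xi^t$ such that (a) or (b) holds, $V_t(\cdot,\xi^t)$ is quasi-closed, and, if $t<N$, $Q_{t+1}(\cdot,\xi^{t+1})$ is quasi-closed almost surely given $\xi^t$. Almost every $\xi^t$ qualifies. From now on probabilities are conditional on $\xi^t$.

Let $S$ be a compact segment on which $Q_t(\cdot,\xi^t)>-\infty$. A superscript $S$ will mean that a function has been reset to $+\infty$ wherever $z_{t-1}\notin S$. This operation commutes with the steps of (1) that lead from $V_N$ to $Q_t$. We must show that $Q_t^S$ is lower semicontinuous, and we may assume that it is not identically $+\infty$.

*Case* (a). By Proposition 1, $G=V_t^S(\cdot,\xi^t)$ is a closed proper convex function. Let $G0^+$ be its recession function. The vectors $d$ with $(G0^+)(0,d)\le0$ form the recession cone of any nonempty set in (a) with $z_{t-1}\in S$ [10, Theorem 8.7 and Corollary 8.3.3]. They therefore form a subspace. Under this condition the infimum of $G$ over $x_t$ is closed [10, Theorem 9.2].

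*Case* (b). Choose $k$ so that $S$ lies in the ball of radius $k$ about the origin. Let $D$ consist of $\Gamma$ and the unit vectors of the coordinates in $B$, and put $r=\max(1,M)\,r_k$. We claim that almost surely

$$V_N^S(\cdot,\xi)\in\mathcal E(D,r,|q(\xi)|).\tag{4}$$

Let $z,z'$ be in the domain and let $u$ be admissible for $(z,z')$. By (ii), the coordinates of $z'-z$ in $B$ have absolute value at most $r_k\le r$. Hence $u$ vanishes on $B$, and in particular it leaves $z_{t-1}$ and $z'_{t-1}$ unchanged. For a vector $\ell=a+b$ as in (i),

$$\ell\cdot u=a\cdot u\in I_r(a\cdot(z'-z)),\qquad|\ell\cdot(z'-z)-a\cdot(z'-z)|\le Mr_k\le r.$$

Thus $\ell\cdot u$ lies between $0$ and $\ell\cdot(z'-z)$. Consequently $\ell\cdot(z+u)$ and $\ell\cdot(z'-u)$ both lie between $\ell\cdot z$ and $\ell\cdot z'$, and the same holds for every multiple of $\ell$. So $z+u$ and $z'-u$ belong to the domain. The cost is linear, so (2) holds with equality and (3) holds with $C=|q(\xi)|$. This proves (4).

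If $t=N$, apply the lemma to $V_N^S(\cdot,\xi)$ on a one-point probability space.

If $t<N$, we show for $s=N,\dots,t+1$ that almost surely

$$Q_s^S(\cdot,\xi^s)\in\mathcal E(D_s,r^{(s)},C_s(\xi^s)),\tag{5}$$

where $D_s$ and $r^{(s)}$ do not depend on $\xi_{t+1},\dots,\xi_s$. Under the first cost alternative in (b), $C_s$ is a constant multiple of $E[\,|q|\mid\xi^s]$. Under the second, $C_s=\infty$.

For $s=N$, (5) follows from (4) by repeated use of Proposition 3. Suppose it holds for some $s\ge t+2$. Under the first alternative, $\int C_s\,d\mu_s$ is a multiple of $E[\,|q|\mid\xi^{s-1}]$, which is almost surely finite because $s-1\ge t+1$. Under the second, (1) gives $Q_s^S\ge-E[m\mid\xi^s]$, and this bound is almost surely $\mu_s$-integrable for the same reason. So Proposition 5 applies to $V_{s-1}^S=\int Q_s^S\,d\mu_s$, and Proposition 3 then gives (5) for $s-1$.

By (5) with $s=t+1$ and the choice of $\xi^t$, the integrand $Q_{t+1}^S$ satisfies the hypotheses of the lemma with $x=z_{t-1}$ and $y=x_t$. The function

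$$Q_t^S=\inf_{x_t}\int Q_{t+1}^S\,d\mu_{t+1}$$

nowhere equals $-\infty$, so it is lower semicontinuous. $\square$

*Proof of Theorem 1.* For almost every $\xi^2$, condition (b) holds with $t=2$. Fix such a value and consider the program conditioned on it. In that program (b) also holds for every $t>2$ and almost every $\xi^t$. To see this, add the coordinates of $z_{t-1}$ to $B$, transfer the corresponding entries of each $a\in\Gamma$ to $b$, enlarge $M$ accordingly, and replace $r_k$ by $\max(r_k,2k)$. The cost condition persists under further conditioning.

Theorem 1′ now shows that $Q_2(\cdot,\xi^2)$ is convex and quasi-closed. Integrating over $\xi^2$ and applying Propositions 2 and 1 gives the theorem. $\square$

Condition (a) is the stagewise linearity condition of [7], [8], expressed through level sets so that it makes sense for improper functions. It holds, for instance, if $X(\xi)$ is almost surely bounded, with no uniformity in $\xi$. Indeed, boundedness of the domain passes to an infimum. It also passes to an integral, because any sequence in the domain of the integral lies almost surely in the domain of the integrand. For such programs Theorem 1′ needs no further assumption on $A$, $p$ or $q$.

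**4. $V_1(x_1)$ need not be lower semicontinuous.** An individual program may of course have a lower semicontinuous objective without satisfying (i). As a restriction on the set from which rows are drawn, however, (i) cannot be weakened.

Throughout this section $\xi_2$ is constant, and $\xi_3=j$ takes each value $1,2,\dots$ with positive probability. The probabilities are otherwise arbitrary. In Theorem 2 and Example 1 they can therefore be chosen so that the data have finite moments of every order.

THEOREM 2. *Let $\mathcal S\subset\mathbb R^k\times\mathbb R^l$, and let $B$ be the first $k$ coordinates. Suppose there are no finite $\Gamma$ and constant $M$ for which every member of $\mathcal S$ has the form required in* (i). *Then there is a three-stage program with $q=0$, $x_1=(\theta,w)\in\mathbb R\times\mathbb R^k$ and $x_2=y\in\mathbb R^l$, whose only random constraint is*

$$b_j\cdot w+a_j\cdot y\ge p_j,\qquad(b_j,a_j)\in\mathcal S,\tag{6}$$

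*and whose objective takes only the values $0$ and $+\infty$ and is not lower semicontinuous.*

*Proof.* The variable $x_3$ plays no role. By (1), $V_1(x_1)=0$ if a single $y$ satisfies the deterministic constraints and (6) for every $j$, and $V_1(x_1)=+\infty$ otherwise.

Rows $(b,0)$ have the form (i) as soon as $0\in\Gamma$ and $M>0$, so we may discard them. Positive scaling can be absorbed in $p_j$, so we may assume $|a|=1$ for all $(b,a)\in\mathcal S$. By hypothesis, either infinitely many vectors $a$ occur, or finitely many occur and the vectors $b$ are unbounded.

In the first case, choose rows with $a_j\to a_0$ and $\varepsilon_j=|a_j-a_0|>0$, such that $(a_j-a_0)/\varepsilon_j$ converges to a unit vector $d$. Since $a_0\cdot(a_j-a_0)=-\varepsilon_j^2/2$, we have $a_0\cdot d=0$. After discarding finitely many terms, $a_j\cdot a_0\ge\frac12$ and $a_j\cdot d\ge\varepsilon_j/2$. Take $p_j=\sqrt{\varepsilon_j}$ and the deterministic constraints

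$$\theta\ge0,\qquad w=0,\qquad a_0\cdot y=\theta.$$

For $\theta>0$ the point $y=\theta a_0+d/\theta$ is feasible, because

$$a_j\cdot y\ge\frac\theta2+\frac{\varepsilon_j}{2\theta}\ge\sqrt{\varepsilon_j}.$$

For $\theta=0$, any $y$ with $a_0\cdot y=0$ has $a_j\cdot y\le\varepsilon_j|y|<\sqrt{\varepsilon_j}$ for large $j$. Thus $V_1(\theta,0)=0$ for $\theta>0$, while $V_1(0,0)=+\infty$.

In the second case, choose rows with $a_j=a$ constant, and a signed coordinate vector $e$, such that $0<\beta_j=b_j\cdot e\to\infty$. Take $p_j=\sqrt{\beta_j}$ and the deterministic constraints $\theta\ge0$, $w=\theta e$. Then (6) reads

$$a\cdot y\ge\sqrt{\beta_j}-\theta\beta_j.$$

For $\theta>0$ this holds for every $j$ with $y=a/(4\theta)$. For $\theta=0$ no $y$ satisfies it for every $j$. Thus $V_1(\theta,\theta e)=0$ for $\theta>0$, while $V_1(0,0)=+\infty$. $\square$

*Example 1.* The bound in (ii) may not depend on later observations. Let $N=3$, $q=0$ and $(x_1,x_2,x_3)=(\theta,y,v)$, with constraints

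$$\theta\ge0,\qquad0\le v\le j,\qquad v\le y,\qquad\theta+v/j^2\ge1/j.$$

Condition (i) holds with $B=\{\theta,v\}$, and $v$ is bounded in each scenario. For $\theta>0$, the choice $y=1/(4\theta)$, $v=(j-\theta j^2)^+$ is feasible. For $\theta=0$, feasibility would require $y\ge j$ for every $j$. Hence $V_1$ is $0$ on $(0,\infty)$ and $+\infty$ elsewhere.

*Example 2.* With four stages the hypothesis on the costs cannot be omitted, even if $A$ and $p$ are deterministic. Let $x_1=\theta$, $x_2=y$ and $x_3=(v,s)$, with constraints $\theta\ge0$, $v=1$, $s\ge0$. Let $\xi_4=\eta$ be a Cauchy variable independent of $j$, and let the cost be

$$\eta\,(\theta+y/j^2-v/j-s).$$

This cost can be charged to the last stage by imposing $x_4=z_3$. With the integral of [15], its expectation over $\eta$ is $0$ when the expression in parentheses vanishes and $+\infty$ otherwise. So for $\theta\ge0$, $Q_3$ is $0$ when $y\ge j-\theta j^2$ and $+\infty$ otherwise. Once more $V_1$ is $0$ on $(0,\infty)$ and $+\infty$ elsewhere, and it is not lower semicontinuous at $\theta=0$.
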